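\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[font=small]{caption}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{A simple EPTAS for a fixed number of parallel open shops\\ with a fixed number of stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the parallel multi-stage open shops problem, each of $n$ jobs is processed non-preemptively in one of $m$ identical $k$-stage open shops, and the makespan is to be minimized.
Dong, Jin, Lin, Su, Tong and Xu proved that the problem has an efficient polynomial-time approximation scheme (EPTAS) when $m$ and $k$ are constant.
We give a short proof of their theorem.
The algorithm guesses the shops of the few longest jobs and the order of their operations, distributes the other jobs by a linear program on machine loads, and runs list scheduling.
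It needs no time grid, no rounding of processing times, no class of medium operations and no packing into idle intervals.
For fixed $m$ and $k$, the dependence of the running time bound on $1/\epsilon$ drops from triply to doubly exponential.
\end{abstract}

\begin{keyword}
Scheduling; Parallel open shops; Makespan; List scheduling; Efficient polynomial-time approximation scheme
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec_introduction}

When several identical open shops are available, a scheduler has two decisions to make: where each job goes, and when its operations run.
The first is a load balancing problem and the second is a sequencing problem.
We show that, apart from a few long jobs, the two can be solved one after the other at almost no loss.

The input consists of open shops $S_1,\dots,S_m$ and jobs $J_1,\dots,J_n$.
Write $[x]=\{1,\dots,x\}$.
Shop $S_\ell$ has one machine $M_{\ell,j}$ for each stage $j\in[k]$.
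Job $J_i$ has one operation $O_{i,j}$ for each stage, of rational length $p_{i,j}\ge 0$.
A schedule sends each job $J_i$ to a single shop $S_\ell$ and runs each $O_{i,j}$ on $M_{\ell,j}$ without interruption.
A job may visit the stages in any order, but two operations that share a job or a machine must not overlap.
We minimize the \emph{makespan}, the time at which all operations are complete.
For constant $m$ and $k$ this problem is written $P_m(O_k)\mid\mid C_{\max}$.

An \emph{efficient polynomial-time approximation scheme} (EPTAS) finds, for every $\epsilon>0$, a schedule whose makespan is at most $1+\epsilon$ times the optimum.
It must do so in time $f(1/\epsilon)\cdot N^{O(1)}$, where $N$ is the input size and the exponent does not depend on $\epsilon$.

The problem was introduced for $k=2$ by Chen et al.~\cite{CZC13}, and that case has a fully polynomial scheme for fixed $m$~\cite{DJH19}.
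Dong et al.~\cite{DJL22} obtained an EPTAS for all fixed $m$ and $k$; we know of no other proof of this theorem.
Their algorithm sets aside a class of medium operations, rounds the big jobs and places them on a time grid.
A linear program then assigns the remaining operations to individual idle intervals, or gaps.
The gaps are filled greedily, and three kinds of leftover work are appended to the schedule.

Our contribution is a simpler proof of the same theorem (Theorem~\ref{thm_eptas}).
We fix only the \emph{order} of the big operations, and let a small operation start whenever its machine and its job are free and no big operation is ready for that machine.
The analysis then consists of two observations.
\begin{itemize}
\item A small operation finishes by the load of its machine plus the length of its own job. So the linear program has to control only the $mk$ machine loads.
\item A big operation whose turn has come waits for at most one small operation. So the big jobs stay close to an optimal schedule, however the small jobs are distributed.
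\end{itemize}
Nothing has to fit into a gap, and nothing is left over.

The running time bound improves as well.
The bound in~\cite{DJL22} has a factor $(1/\gamma)^{O(1/\gamma)}$, where $\gamma=\delta^{2^x}$, $\delta=\epsilon/(14mk^3)$ and $x\le mk/\delta$, which is triply exponential in $1/\epsilon$.
The corresponding factor here is $2^{2^{O(mk^2/\epsilon)}}$.

Section~\ref{sec_relatedwork} credits the ideas that we use.
Section~\ref{sec_preliminary} chooses the big jobs, Section~\ref{sec_eptas} presents and analyzes the algorithm, and Section~\ref{sec_conclusion} concludes.

\section{Related Work}\label{sec_relatedwork}

For a single open shop with a fixed number of machines, Sevastianov and Woeginger~\cite{SW98} gave an approximation scheme; see also~\cite[Section~12.7]{LS20}.
They divide the jobs into three classes by thresholds that depend on the instance, schedule the big jobs optimally, and fill the gaps greedily.
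We keep their idea of adapting the threshold to the instance, but use two classes.
Our Lemma~\ref{lemma_cut} is a variant of the lemmas for cutting a sorted list of jobs in~\cite{CM01,JP01}.

List scheduling goes back to Graham~\cite{Gra66}.
The first observation above is Racsm\'any's argument for dense open shop schedules, reported by B\'ar\'any and Fiala~\cite{BF82}.
The closest precedent for the second is the scheme of Kacem and Rapine~\cite{KR17} for one open shop with delivery times.
There a tiny operation may push a big one, and each big operation is pushed at most once.
They use three job classes, a time grid, and explicit rules for shifting and freezing operations.
We get the same effect from precedence constraints and a priority rule.

For unrelated parallel machines, Potts~\cite{Pot85} used the fact that a basic solution of the assignment linear program splits few jobs.
The same count is applied to gaps in the schemes for parallel flow shops~\cite{TMG18} and parallel open shops~\cite{DJL22}.
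We apply it to machine loads, as Potts did.

All these arguments are proved below in the form that we need.
The only result taken from elsewhere is the following standard fact~\cite{Sch86}.
If a rational linear program $\min\{c^{\top}x : Ax=b,\ x\ge0\}$ has an optimal solution, then a basic optimal solution can be found in polynomial time, and it has at most as many positive entries as $A$ has rows.

\section{Preliminary}\label{sec_preliminary}

Operations of length zero can be done at time $0$, so we ignore them, and we discard jobs that have no others.
If $n\le m$, it is optimal to give each job its own shop, so assume $n>m$.
We may also assume that $1/\epsilon$ is a positive integer.

Let $P_i=\sum_{j}p_{i,j}$ be the length of $J_i$, and let $P=\sum_i P_i>0$.
Number the jobs so that $P_1\ge\dots\ge P_n$, and put $P_{n+1}=0$.
The \emph{load} of a machine is the total length of the operations assigned to it.
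Fix an optimal schedule $\pi^*$, with makespan $C^*$.
Each of the $mk$ loads in $\pi^*$ is at most $C^*$, so $P/(mk)\le C^*$.

Let $h$ be the smallest integer with $m\le h\le n$ such that
\begin{equation}\label{eq_cut}
kh\,P_{h+1}\le \epsilon\,\frac{P}{mk}.
\end{equation}
It exists because $h=n$ satisfies~\eqref{eq_cut}.
The jobs $J_1,\dots,J_h$ and all their operations are called \emph{big}.
The other jobs and their operations are called \emph{small}.
Every small job has length at most $q=P_{h+1}$.

\begin{lemma}\label{lemma_cut}
We have $khq\le\epsilon C^*$ and $h\le m\,e^{mk^2/\epsilon}$.
\end{lemma}

\begin{proof}
The first inequality follows from~\eqref{eq_cut} and $P/(mk)\le C^*$.
By the minimality of $h$, we have $P_{i+1}>\epsilon P/(mk^2 i)$ for $m\le i<h$. Hence
\[
P\ \ge\ \sum_{i=m}^{h-1}P_{i+1}\ \ge\ \frac{\epsilon P}{mk^2}\sum_{i=m}^{h-1}\frac1i\ \ge\ \frac{\epsilon P}{mk^2}\,\ln\frac hm ,
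\]
which gives the second.
\end{proof}

\section{Algorithm description and analysis}\label{sec_eptas}

A \emph{guess} consists of a shop for each big job and a list $o_1,o_2,\dots$ of all the big operations, of which there are at most $kh$.
A guess is \emph{correct} if the big jobs have the same shops as in $\pi^*$ and the list is sorted by starting time in $\pi^*$, with ties broken arbitrarily.
For each guess, the procedure \textsc{Assign} chooses shops for the small jobs, and the procedure \textsc{List} then builds a schedule.

\subsection{Description and Analysis for \textsc{Assign}}

Let $b_{\ell,j}$ be the load that the guess puts on $M_{\ell,j}$.
In the following linear program, $y_{i,\ell}$ is the fraction of the small job $J_i$ sent to $S_\ell$.
\[
\text{(LP)}\qquad
\begin{array}{lll}
\text{minimize} & T & \\[3pt]
\text{subject to} & \sum_{\ell\in[m]} y_{i,\ell}=1, & h<i\le n,\\[3pt]
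 & b_{\ell,j}+\sum_{i>h}p_{i,j}\,y_{i,\ell}\le T,\quad & \ell\in[m],\ j\in[k],\\[3pt]
 & y\ge 0,\quad T\ge 0. &
\end{array}
\]
\textsc{Assign} adds a slack variable to each load constraint and computes a basic optimal solution.
It then sends each small job $J_i$ to any one shop $S_\ell$ with $y_{i,\ell}>0$.

\begin{lemma}\label{lemma_assign}
If the guess is correct, every machine has load at most $C^*+(mk-1)q$ after \textsc{Assign}.
\end{lemma}

\begin{proof}
The assignment used by $\pi^*$ satisfies (LP) with the value $C^*$, so the computed solution has $T\le C^*$.
This solution has at most $(n-h)+mk$ positive variables, and $T$ is one of them because $P>0$.
Each of the $n-h$ small jobs has at least one positive variable, so at most $mk-1$ of them have more than one.
Only these jobs are changed by the rounding, and each of them raises the load of any machine by at most $q$.
\end{proof}

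\subsection{Description and Analysis for \textsc{List}}

Every operation now has a machine.
A big operation $o_u$ is a \emph{predecessor} of $o_r$ if $u<r$ and the two share a job or a machine.
Small operations have no predecessors.
An operation is \emph{available} if it has not started, all its predecessors are complete, and no operation of its job is running.

\begin{algorithm}[H]
\caption*{\textsc{List}}
\textbf{Input:} a shop for every job, and a list of the big operations;\\
\textbf{Output:} a schedule of all jobs.
\begin{algorithmic}[1]
\For{$t=0$, and then each successive time $t$ at which some operation completes}
  \For{each machine $M$ that is free at time $t$, one after another}
    \If{$M$ has an available operation}
      \State Start one on $M$ at time $t$, choosing a big one if possible;
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

By construction, operations that share a job or a machine never overlap.
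After time $0$, an operation can become available, or a machine free, only when some operation completes. Therefore
\begin{equation}\label{eq_dense}
\text{no machine stays idle while it has an available operation.}
\end{equation}
The procedure cannot stall.
If nothing is running, then every unstarted small operation is available, and so is the first unstarted big operation in the list.
Thus, for every guess, \textsc{List} returns a feasible schedule after at most $nk+1$ rounds.

\begin{lemma}\label{lemma_small}
A small operation on a machine of load $L$ completes by time $L+q$.
\end{lemma}

\begin{proof}
Let the operation belong to $J_i$.
Whenever its machine is idle before it starts, it is unavailable by~\eqref{eq_dense}.
Since it has no predecessors, another operation of $J_i$ is running at that time.
So, until the operation completes, its machine is idle for at most $P_i\le q$ time units and busy for at most $L$.
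\end{proof}

\begin{lemma}\label{lemma_big}
If the guess is correct, each big operation $o_r$ starts by time $s_r^*+rq$, where $s_r^*$ is its starting time in $\pi^*$.
\end{lemma}

\begin{proof}
We use induction on $r$.
Let $a$ be the latest completion time of a predecessor of $o_r$ in the schedule built by \textsc{List}, with $a=0$ if there is no predecessor.
In $\pi^*$, each predecessor starts no later than $o_r$ and cannot overlap it, so it completes by $s_r^*$.
By induction it runs at most $(r-1)q$ later in our schedule. Hence $a\le s_r^*+(r-1)q$.

From time $a$ until $o_r$ starts, every other big operation sharing its job or its machine is either complete or waiting for $o_r$.
Throughout this period $o_r$ is therefore available, and it is the only available big operation of its machine.
By the priority rule, it starts as soon as that machine is free.
It thus waits only for the small operation, if any, that occupies the machine at time $a$, and it starts by $a+q\le s_r^*+rq$.
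\end{proof}

\subsection{Description and Analysis for the EPTAS}

Algorithm \textsc{Guess-Assign-List} computes $h$, runs \textsc{Assign} and \textsc{List} for every guess, and returns the schedule of smallest makespan.

\begin{theorem}\label{thm_eptas}
\textsc{Guess-Assign-List} returns a schedule of makespan at most $(1+\epsilon)C^*$ in time $2^{2^{O(mk^2/\epsilon)}}\cdot N^{O(1)}$, where the hidden constants are absolute.
In particular, it is an EPTAS for $P_m(O_k)\mid\mid C_{\max}$ for all constant $m$ and $k$.
\end{theorem}

\begin{proof}
Consider a correct guess.
By Lemmas~\ref{lemma_assign} and~\ref{lemma_small}, every small operation completes by $C^*+mkq$.
By Lemma~\ref{lemma_big}, every big operation completes by $C^*+khq$.
Since $h\ge m$, the makespan is at most $C^*+khq$, which is at most $(1+\epsilon)C^*$ by Lemma~\ref{lemma_cut}.

There are at most $m^h(kh)!\le(mkh)^{kh}$ guesses, and this is $2^{2^{O(mk^2/\epsilon)}}$ by Lemma~\ref{lemma_cut}.
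Each guess requires one linear program of polynomial size and one run of \textsc{List}, which together take time $N^{O(1)}$.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

We have reproved the EPTAS for $P_m(O_k)\mid\mid C_{\max}$ by keeping very little of an optimal schedule: the shops of the big jobs, the order of their operations, and an upper bound on the machine loads.
List scheduling turns this information into a near-optimal schedule.
Of the two exponentials in the running time, one comes from the enumeration and the other from the harmonic sum in Lemma~\ref{lemma_cut}.
We leave open whether an equally short argument works with a number of big jobs that is polynomial in $1/\epsilon$ for fixed $m$ and $k$.

\end{document}
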